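\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Approximation Schemes for Balancing Computation and Communication Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slow agents in a decentralized learning system can shorten a training round by handing part of the model to faster agents. Choosing who helps whom is an integer program in which computation and communication capacities vary independently across agents. We determine how much time is needed to solve the underlying scheduling problem within a factor $1+\varepsilon$. If a helper's computation and communication times add up, the problem is makespan minimization with a processing time matrix of rank two, and the best published approximation scheme is quasi-polynomial. We give a deterministic scheme with running time $n^{\tilde O(1/\varepsilon)}$ on inputs of length $n$. If computation and communication overlap, the problem is two-dimensional vector scheduling with arbitrary machine capacities, and we obtain time $n^{\tilde O(1/\varepsilon^2)}$. Both exponents are essentially optimal: under the Exponential Time Hypothesis, neither power of $1/\varepsilon$ can be lowered by any constant, even with an arbitrary computable factor $f(\varepsilon)$ in front. Moreover, neither problem has an efficient approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$, in contrast to scheduling with one resource. The algorithms need no bound on the heterogeneity of the agents.
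\end{abstract}

\section{Introduction}

A synchronous training round ends when its slowest participant finishes. When agents differ in processors, links and dataset sizes, most of them spend much of the round waiting. Sajjadi Mohammadabadi, Yang, Yan and Zhang \cite{comdml} proposed ComDML to put this idle time to use. A slow agent trains only the first layers of the model and streams its activations to a faster agent, which trains the rest. They express the best use of offloading as an integer program over both computation and communication. They then apply a greedy pairing rule, with no bound on its distance from the optimum.

The difficulty comes from having two resources. If only computation counts, the helpers are ordered by speed, and the problem has a polynomial-time approximation scheme (PTAS) \cite{hs}. It even has an efficient one (EPTAS), with running time $f(\varepsilon)n^{O(1)}$ \cite{jansen}. With three additive resources, no factor below $3/2$ is possible unless $\mathrm P=\mathrm{NP}$ \cite{mpr}. With two, a helper with a fast processor and a helper with a fast link are incomparable. Bhaskara et al. \cite{bktw} gave a quasi-polynomial scheme for this case.

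In this paper, we prove essentially matching upper and lower bounds for two resources (Table~\ref{tab:results}). We treat the \emph{serial} model of \cite{comdml}, where computation and communication times add, and the \emph{overlapped} model, where only the larger one counts. The exponent of the running time is nearly linear in $1/\varepsilon$ in the first model and nearly quadratic in the second.

Our algorithms sweep over the helpers in order of their ratio of computation to communication capacity. The main step shows that some near-optimal schedule passes only $O_\varepsilon(\log n)$ bits across each position of the sweep. In the serial model, an exchange argument then saves a further factor of about $1/\varepsilon$. The lower bounds simulate bin packing by passing one counter per bin along the same order.

\begin{table}[t]
\caption{Time needed for a $(1+\varepsilon)$-approximation.}
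\label{tab:results}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
Resources & Upper bound & Conditional lower bound\\
\midrule
One & $f(\varepsilon)n^{O(1)}$ \cite{jansen} & \\
Two, serial & $n^{\tilde O(1/\varepsilon)}$ (Thm.~\ref{thm:upper}) & $n^{(1/\varepsilon)^{1-o(1)}}$ (Thm.~\ref{thm:lower})\\
Two, overlapped & $n^{\tilde O(1/\varepsilon^2)}$ (Thm.~\ref{thm:upper}) & $n^{(1/\varepsilon)^{2-o(1)}}$ (Thm.~\ref{thm:lower})\\
Three, serial & & no PTAS \cite{cmyz,mpr}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Work}

\subsection{Workload Offloading in Collaborative Learning}

ComDML builds on training with local losses \cite{dgl,han}, in which the first part of a model is updated without waiting for gradients from the second. The work sent to a helper is therefore a collection of independent tasks. In conventional split learning, forward and backward passes must also be sequenced. For that problem, with limits on the number of clients per helper, Ganian, Mc Inerney and Tsigkari \cite{gmt} give a $5$-approximation and rule out approximation schemes.

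\subsection{Low-Rank and Vector Scheduling}

For arbitrary processing times, Lenstra, Shmoys and Tardos \cite{lst} give a $2$-approximation and exclude factors below $3/2$. Bhaskara et al. \cite{bktw} introduced the rank of the processing time matrix as a parameter. Their quasi-polynomial scheme for rank two is the closest earlier result. Hardness for rank three is due to Chen et al. \cite{cmyz} and Maack et al. \cite{mpr}.

Vector scheduling in fixed dimension has a PTAS \cite{ck} and an EPTAS \cite{bovz} on identical machines, and a PTAS for a constant number of machine types \cite{bw}. We know of no published scheme for arbitrary capacity vectors.

We reuse several ideas. Testing a deadline by a dynamic program over scales comes from \cite{hs}, and ordering machines by the ratio of their two speeds from \cite{bktw}. Our rounding along chains adapts linear grouping \cite{fl}. Building a machine's load by merging two pieces at a time is used for one resource in \cite{bdjr,uniform}. Our lower bounds start from the hardness of bin packing in \cite{jkms}. They use Behrend's construction \cite{behrend} and, as in \cite{bktw,cmyz}, exponentially spaced capacities to restrict where a job fits.

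\section{Workload Balancing with Two Resources}

\subsection{Offloading Model}

Agent $i$ has $N_i$ batches and speed $p_i$, so alone it needs time $\tau_i=N_i/p_i$. It may cut the model at layer $m$ and offload to one helper $j$. Its own time is then $\tau_iT_s^m$. At the helper it causes computation time $N_iT_f^m/p_j$ and communication time $N_i\nu^m/c_{ij}$. Here $T_s^m$ and $T_f^m$ are the relative costs of the two parts, $\nu^m$ is the activation size, and $c_{ij}$ is the link speed.

A helper may serve several agents but does not offload. Let $\mathrm{Comp}_j$ and $\mathrm{Comm}_j$ be the total times it receives. In the serial model it finishes at $\tau_j+\mathrm{Comp}_j+\mathrm{Comm}_j$, and minimizing the last finishing time is program (4)--(5) of \cite{comdml}. In the overlapped model, transfers are pipelined and it finishes at $\max(\tau_j+\mathrm{Comp}_j,\mathrm{Comm}_j)$.

Arbitrary link speeds can encode arbitrary processing times, so by \cite{lst} an approximation scheme needs some structure.

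\begin{as}[Factored links]\label{as:links}
$c_{ij}=u_ic_j$ for positive numbers $u_i,c_j$.
\end{as}

\begin{as}[Monotone profile]\label{as:profile}
$T_f^m$ and $\nu^m$ are positive and non-increasing in $m$.
\end{as}

Assumption~\ref{as:links} includes uniform, sender-limited and receiver-limited links.

\subsection{Optimization for Workload Balancing}\label{sec:problem}

We study the following problems $\mathcal P_1$ (serial) and $\mathcal P_2$ (overlapped). Each job is a positive rational vector $(x,y)$, and each machine has a positive rational capacity $(A,B)$. If the jobs on a machine sum to $(X,Y)$, its load is
\begin{equation}\label{eq:load}
\frac XA+\frac YB\ \text{ in }\mathcal P_1,\qquad
\max\Big(\frac XA,\frac YB\Big)\ \text{ in }\mathcal P_2 .
\end{equation}
The goal is to minimize the largest load, called the makespan. We write $n$ for the bit length of the input.

The columns of a nonnegative matrix of rank two lie in the cone spanned by two of them. Hence $\mathcal P_1$ is rank-two scheduling, up to a negligible perturbation of zero entries.

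To reduce offloading to these problems, fix a deadline $T$. Only agents with $\tau_i>T$ need to offload. By Assumption~\ref{as:profile}, each should use the deepest cut $m$ with $\tau_iT_s^m\le T$; if there is none, $T$ is infeasible. Such an agent becomes the job $(N_iT_f^m,N_i\nu^m/u_i)$. An agent with $\tau_j<T$ becomes a machine with $A=p_j(T-\tau_j)$. Its other capacity is $B=c_j(T-\tau_j)$ in the serial model and $B=c_jT$ in the overlapped model. The deadline is feasible exactly when makespan at most $1$ is, and makespan $1+\varepsilon$ gives a round time of at most $(1+\varepsilon)T$.

Conversely, every instance of $\mathcal P_s$ arises from offloading. Scale all numbers to integers and use a single cut with $T_s=0$ and $T_f=\nu=1$. Give the helpers no data and set $(p_j,c_j)=(A_j,B_j)$. Give every other agent $N_i=x_i$, $u_i=x_i/y_i$, and a speed so low that it must offload.

\section{Near-Optimal Workload Balancing}

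Let $q=2^k\ge64$. We describe a test that either correctly reports that the optimal makespan exceeds $1$, or returns a schedule of makespan $1+O(k/q)$. We assume $q\le n$, since otherwise exhaustive search takes time $n^{O(q)}$.

\subsection{Capacity Tokens}

Put $\lambda=2^{1/q}$, $D=6qk$ and $\one=(1,1)$. A \emph{cell} $c\in\mathbb Z^2$ stands for the vector $\lambda^c=(\lambda^{c_1},\lambda^{c_2})$. Cells are ordered coordinatewise. A \emph{row} fixes $c_2$, a \emph{column} fixes $c_1$, and \emph{diagonal} $\rho$ consists of the cells with $c_1-c_2=\rho$. Let $\|v\|_z$ be the load (\ref{eq:load}) of a vector $v$ on capacity $\lambda^z$, and let
\[
d(z,c)=\min(z_1-c_1,\,z_2-c_2).
\]

A \emph{token} at $z$ is a virtual machine of capacity $\lambda^z$. A \emph{rule} is a list of one or two offsets. Firing it at $z$ removes a token there and delivers a token to $z-o$ for each offset $o$. The rule set $\mathcal A$ contains:
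\begin{itemize}
\item the \emph{moves} $(e_1)$, $(e_2)$ and $(\one)$, where $e_1,e_2$ are the unit vectors;
\item the \emph{splits} $(o,o')$ with $o,o'\in\{1,\dots,D\}^2$ and $\lambda^{-o}+\lambda^{-o'}\le\one$. In $\mathcal P_1$, both offsets must be multiples of $\one$.
\end{itemize}
The split $(q\one,q\one)$ \emph{halves} a token. A rule is \emph{crossing} if it delivers a token to another diagonal. Note that $|\mathcal A|=q^{O(1)}$.

\subsection{Scheduling Workflow}

The test has four steps, summarized in Algorithm~\ref{alg:main}.

\textbf{\textcircled{1} Rounding.}
Round each job down to a cell. Round the capacity of machine $j$ up to a cell $z'_j$, and enlarge it to $z_j=z'_j+(5k+7)\one$. Let $L=q\lceil\log_2(2qn)\rceil$. If a job at $c$ has $d(z_j,c)\ge L$ for some $j$, assign it to that machine and remove it. Together these jobs add load at most $1/q$.

Let $W(c)$ count the machines with $z_j\ge c$. While some cell $c$ holds more than $W(c)$ jobs, reject if $W(c)=0$, and otherwise merge two of them into one job at $c+q\one$. This preserves feasibility, because two of these identical jobs must share a machine.

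Let $\Omega$ be the set of cells that are at least some remaining job and at most some $z_j$. It has size $n^{O(1)}$, and it contains every cell between two of its cells. On $\Omega$ we have $d(z_j,c)<L$ for all $j$. Tokens delivered outside $\Omega$ are discarded.

\textbf{\textcircled{2} Wires.}
Let $\mu=1+1/(2q)$. Let $E=O(qk)$ be a multiple of $q$, at least $D$, to be fixed in Lemma~\ref{lm:sound}. For $c\in\mathbb Z^2$ define
\[
\Psi(c)=\sum_{j:\,z_j\ge c}\mu^{d(z_j,c)},\qquad \Phi(c)=\Psi(c+E\one).
\]
A cell is \emph{deep} if $\Phi(c)>0$. Its \emph{level} is then $\ell(c)=\lfloor\log_\mu\Phi(c)\rfloor\ge0$, and its \emph{grain} $g(c)$ is the largest power of two not exceeding $\mu^{\ell(c)}$. Other cells have grain $1$. Both $\Psi$ and $\Phi$ are non-increasing in $c$, and
\begin{equation}\label{eq:grain}
\begin{gathered}
c'\le c\ \Longrightarrow\ g(c)\text{ divides }g(c'),\\
\tfrac14\max(1,\Phi(c))\le g(c)\le\max(1,\Phi(c)).
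\end{gathered}
\end{equation}
On $\Omega$, both $W$ and $g$ are at most $\Psi$.

A \emph{layer} is the set of deep cells of $\Omega$ with a given level. It meets each row and column in an interval. We partition it into \emph{wires}. Each of its rows with at least two cells is a wire with direction $e=e_1$. The remaining cells form maximal vertical runs, which are wires with direction $e=e_2$. We list a wire as $c^1,\dots,c^w$ with $c^{i+1}=c^i-e$, and call $c^1$ its \emph{top}. All its cells have the same grain.

\textbf{\textcircled{3} Bundles and kits.}
On a wire of grain $g$, list the jobs from the top down and cut the list into groups of $g$, the last possibly shorter. Replace each group by a \emph{bundle} of $g$ copies of its first job.

The initial tokens are one token at each $z_j$, together with $g$ \emph{kits} for each wire of grain $g$. A kit consists of $|\mathcal A|+3$ tokens on every cell $c^1+o$ with $o\in\{0,\dots,D\}^2$. These cells lie in $\Omega$ because $c^1$ is deep. The kits absorb all later rounding errors.

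\textbf{\textcircled{4} Sweep.}
A \emph{plan} gives the number $f_a(c)$ of firings of each rule $a$ at each $c\in\Omega$. For each job it also gives a cell of $\Omega$ where the job consumes a token. A plan must be \emph{balanced}: at every cell, the initial and delivered tokens are at least as many as the fired and consumed ones. Its \emph{stretch} is the largest value of $\|v\|_z$ over jobs $v$ and their cells of consumption $z$.

Let $\kappa=\lceil\log_2(2D+2q+1)\rceil=O(k)$. We search for a plan of stretch at most $\lambda^\kappa$ by dynamic programming over the diagonals. The state between diagonals $\rho$ and $\rho+1$ is a pair $(S_\rho,J_\rho)$. Here $S_\rho(c)$ counts the tokens delivered to $c$ from the other side of this boundary, and $J_\rho$ is the multiset of jobs that consume tokens on diagonals at most $\rho$. The Appendix gives a short list of candidate states for each $\rho$.

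\begin{algorithm}[t]
\caption{\textbf{Deadline test for $\mathcal P_s$.}}\label{alg:main}
\begin{algorithmic}[1]
\State Round the input, remove negligible jobs, merge equal jobs
\State Compute the grains and wires
\State Bundle the jobs and place the initial tokens
\For{each diagonal $\rho$, in increasing order}
  \State List the candidate states $(S_\rho,J_\rho)$
  \State Keep those compatible with a state kept at $\rho-1$
\EndFor
\State \textbf{If} no plan is found, reject
\State \textbf{Return} the schedule given by Lemma~\ref{lm:sound}
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

The two main results follow. Their proofs are in the Appendix.

\begin{thm}[Approximation schemes]\label{thm:upper}
For every $0<\varepsilon\le1/2$, a schedule of makespan at most $1+\varepsilon$ times the optimum can be computed deterministically in the following time:
\begin{itemize}
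\item \textbf{Serial ($\mathcal P_1$):} $n^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$.
\item \textbf{Overlapped ($\mathcal P_2$):} $n^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}$.
\end{itemize}
\end{thm}

\begin{thm}[Optimality]\label{thm:lower}
Let $s\in\{1,2\}$, let $\delta>0$, and let $f$ be computable.
\begin{itemize}
\item Unless $\mathrm{FPT}=\mathrm W[1]$, $\mathcal P_s$ has no $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)n^{O(1)}$.
\item Unless the Exponential Time Hypothesis (ETH) fails, it has none with running time $f(\varepsilon)n^{O((1/\varepsilon)^{s-\delta})}$.
\end{itemize}
\end{thm}

By Section~\ref{sec:problem} and a search over $T$, both theorems also hold for minimizing the round time under Assumptions~\ref{as:links} and~\ref{as:profile}.

The states are short for the following reason. The number of tokens that cross a boundary into $c$ is at most about $\Psi(c)$, and it can be rounded in steps of about $\Psi(c+E\one)$. A single cell may need $\Theta(\log n)$ bits. However, these ratios telescope along a diagonal, so the whole diagonal needs only $O_\varepsilon(\log n)$ bits.

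\section{Conclusion}

Balancing computation and communication within a factor $1+\varepsilon$ takes time $n^{\tilde O(1/\varepsilon)}$ when the two costs add and $n^{\tilde O(1/\varepsilon^2)}$ when they overlap. Under ETH, both powers of $1/\varepsilon$ are optimal. The results concern the duration of a round, not model accuracy. The schemes need all agents' parameters, and their constants are large. Since they are deterministic, agents who share these parameters obtain the same assignment without a coordinator.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that a plan yields a schedule. We then show that a feasible input has a plan with few possible states, and we find such a plan.

\subsubsection{From plans to schedules}

\begin{lm}\label{lm:wires}
Each row or column meets at most three wires of a layer. The wires can be ordered so that, if $c$ lies on a wire $P$, every $c'\in\Omega\setminus P$ with $c'\le c$ lies on a later wire.
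\end{lm}

\begin{IEEEproof}
We have $\Phi(c-\one)\ge\mu\Phi(c)$. So two comparable cells of one layer share a row or a column.

A row meets at most one wire of the layer. Suppose that $c$ and $c\pm e_2$ belong to the layer. Then $c+e_1$ does not, since it equals $(c-e_2)+\one$. Likewise $c-e_1$ does not. Thus the interior cells of a column's interval lie on one vertical wire, and the column meets at most three wires.

The wires of a layer occupy disjoint intervals of rows. Order all wires by increasing level, and within a layer from the highest rows to the lowest.
\end{IEEEproof}

\begin{lm}\label{lm:sound}
For a suitable $E=O(qk)$, a plan of stretch at most $\lambda^\kappa$ yields a schedule of the input with makespan $1+O(k/q)$.
\end{lm}

\begin{IEEEproof}
Execute the plan in decreasing order of $c_1+c_2$. The jobs served by a token at $z$ and its descendants have total load at most $\lambda^\kappa$ on capacity $\lambda^z$. This follows by induction over the firings. For a split in $\mathcal P_2$, use $\lambda^{z-o}+\lambda^{z-o'}\le\lambda^z$. In $\mathcal P_1$, use additivity and $\|v\|_z=\lambda^{-\alpha}\|v\|_{z-\alpha\one}$.

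It remains to place the kits on real machines. For each $d\ge E$, machine $j$ offers $\lceil6(2q+1)\mu^{d-E}\rceil$ places to the row of $z_j-d\one$, and equally many to its column. A place can be used by a top $c$ on that line if $d(z_j,c)=d$.

A top $c$ can use at least $6(2q+1)\Phi(c)$ places. It draws from whichever of its two lines has at least half of them. Serve the tops drawing from each line in decreasing order. By Lemma~\ref{lm:wires}, those up to and including $c$ need at most
\[
3\sum_{\ell\le\ell(c)}\mu^\ell\le3(2q+1)\Phi(c)
\]
places. Hence every kit is placed.

A token in a kit placed at distance $d$ has at most a fraction $\lambda^{D-d}$ of each capacity of its machine. These fractions sum, on one machine, to at most
\[
q^{O(1)}\lambda^{D-E}\sum_{i\ge0}(\mu/\lambda)^i=q^{O(1)}\lambda^{D-E},
\]
because $\lambda\ge1+(\ln2)/q$. Choose $E=O(qk)$ to make this at most $1/q$.

Including the jobs removed in Step~1, each enlarged machine has load at most $\lambda^\kappa(1+1/q)+1/q$. Undoing the bundling and merging increases no load. Undoing the rounding and enlargement costs a factor $\lambda^{O(k)}$.
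\end{IEEEproof}

\subsubsection{From schedules to rounded plans}

From now on, suppose that the input has a schedule of makespan at most $1$. A job at $c$ \emph{uses offset} $o$ if it consumes a token at $c+o$. Call a plan \emph{regular} if:
\begin{itemize}
\item it has stretch at most $1$;
\item all jobs use offsets in $\{0,\dots,D\}^2$, and in $\mathcal P_2$ they use offset $0$;
\item $f_a(c)\le q^{O(1)}\Psi(c)$ for every crossing rule $a$ and cell $c$.
\end{itemize}
All exponents written $O(1)$ are absolute constants.

\begin{lm}\label{lm:initial}
The jobs left by Step~1 have a regular plan that uses no kits.
\end{lm}

\begin{IEEEproof}
Fix a schedule of makespan at most $1$ on the cells $z'_j$, and consider one machine $z'$. For its job at $c$, let $u=z'-c\ge0$ and
\[
u'=\big(\min(u_1,u_2+qk),\ \min(u_2,u_1+qk)\big).
\]
Then $u-u'=te$ for some $t\ge0$ and $e\in\{e_1,e_2\}$. Also $\lambda^{-u'_1}\le\lambda^{-u_1}+\lambda^{-u_2}/q$, and symmetrically.

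In $\mathcal P_2$, put $p=u'$. In $\mathcal P_1$, put $p=\alpha\one$, where $\alpha$ is the largest integer with $\lambda^{-\alpha}\ge\lambda^{-u'_1}+\lambda^{-u'_2}$. The job requests a token at $z'-p-te$. This gives stretch at most $1$ and an offset $u'-p$ between $0$ and $(qk+q)\one$. Summing over the machine's jobs,
\[
\sum\lambda^{-p}\le\lambda(1+1/q)\one\le\lambda^3\one .
\]

\emph{Pieces.} Call a job small if $\min(p_1,p_2)\ge4qk$. Write its $p$ as $p^\circ+hq\one$, with $h\ge0$ and $4qk\le\min(p^\circ_1,p^\circ_2)<4qk+q$. Its class is $(p^\circ,e)$. There are at most $2q(2qk+1)\le q^3$ classes.

For each class, take $\lceil\sum2^{-h}\rceil$ pieces of size $\lambda^{-p^\circ}$, where the sum is over its jobs. For every other job, take one piece of size $\lambda^{-p}$. The sizes sum to at most $(\lambda^3+1/q)\one\le\lambda^5\one$. Each coordinate of a piece is at least $q^{-5}/2$, so there are at most $4q^5$ pieces.

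Merge the pieces in pairs, rounding each sum up to a cell, until one remains. This takes at most $5k+2$ rounds, so the final size is at most $\lambda^{5k+7}\one$. Read backwards, each merge is a split in $\mathcal A$, since its offsets are at most $5k+7+5qk+q\le D$. Thus the machine's token can produce a token at $z'-p$ for each piece of size $\lambda^{-p}$.

\emph{Delivery.} A job that is not small moves its token $t$ times by $e$. For each class, keep a stock of tokens, initially its pieces. A token that has been halved $h'$ times has weight $2^{-h'}$. For $t=0,1,\dots$, serve the jobs with this $t$ and then move the whole stock by $e$.

To serve a job with parameter $h$, take a lightest token of weight at least $2^{-h}$. Halve it down to that weight, keeping the spare halves. The stock never holds two tokens of the same weight below $1$. A suitable token therefore exists, since otherwise the total weight would be less than $2^{-h}$, whereas it always covers the unserved jobs.

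Within a class, a token's cell determines both $h'$ and $t$. So the class fires at most as many moves at one cell as it has pieces. Halving is not crossing. Hence the machine fires $O(q^5)$ crossing rules per cell, all at cells below its own. Summing over machines gives $O(q^5)W(c)$. Tokens outside $\Omega$ serve no job and can be discarded.
\end{IEEEproof}

\begin{lm}\label{lm:bundle}
The bundled jobs have a regular plan in which all jobs of a bundle use the same offset. The plan uses at most two tokens per cell from each kit.
\end{lm}

\begin{IEEEproof}
Consider a wire of grain $g$ and direction $e$. Choose offsets for its bundles in order. The first $t$ groups contain more jobs than the first $t-1$ bundles. So some offset is used more often by those groups, in the plan of Lemma~\ref{lm:initial}, than by those bundles. Give it to bundle $t$. By induction, the first $t$ bundles use each offset at most $g$ more times than the first $t$ groups. The stretch of a job depends only on its offset, so it stays at most $1$.

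Let $Y_o(i)$ be the new minus the old number of uses of $o$ by jobs on $c^1,\dots,c^i$. At most one group extends past this prefix. Hence $Y_o(i)\le2g$ and $\sum_oY_o(i)\ge0$.

For each $o$, take $2g$ kit tokens at $c^1+o$, and add $2g-Y_o(i)$ moves $(e)$ at $c^i+o$ for each $i<w$. This restores balance. The number added is between $0$ and $2(D+1)^2g$. For each $o$, a cell $z$ receives such moves from at most one wire, whose grain is $g(z-o)\le\Phi(z-o)\le\Psi(z)$. So the plan remains regular.
\end{IEEEproof}

By (\ref{eq:grain}), the number of tokens that jobs consume at any cell $c$ is now divisible by $g(c)$.

\begin{lm}\label{lm:round}
The plan in Lemma~\ref{lm:bundle} can be changed, using the remaining kit tokens and keeping the jobs' offsets, into a regular plan with
\[
f_a(c)\equiv b_a(c)\pmod{g(c+D\one)}
\]
for all $a$ and $c$. The integers $b_a(c)$ are computable from the input.
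\end{lm}

\begin{IEEEproof}
Cells that are not deep need no change. Process the wires in the order of Lemma~\ref{lm:wires}. Let $P=(c^1,\dots,c^w)$ have direction $e$ and grain $g$. Call the moves $(e)$ at $c^1,\dots,c^{w-1}$ \emph{internal}, and all other firings on $P$ \emph{external}. External firings deliver only outside $P$.

\emph{External firings.} For each rule $a$, round the prefix sums of its external firing counts up to multiples of $g$. Take their differences as the new counts. Let $\Delta_a(i)\in[0,g)$ be the increase of the $i$th prefix sum.

For each offset $o$ of $a$, counted with multiplicity, the delivery to $c^i-o$ changes by $\Delta_a(i)-\Delta_a(i-1)$. Add $\Delta_a(i)$ moves $(e)$ at $c^i-o$ whenever $i<w$ and this cell is in $\Omega$. This cancels the change, apart from a nonnegative surplus at $c^w-o$. If $a=(e)$, nothing is added. Otherwise the added moves lie on later wires.

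Next, take $(|\mathcal A|+1)g$ unused kit tokens at $c^1$. For each $i<w$, add
\[
(|\mathcal A|+1)g-\sum_a\Delta_a(i)\ \ge\ g
\]
internal moves at $c^i$. The plan is balanced again, and at least $g$ tokens are left over at $c^w$.

\emph{Internal moves.} Put $\gamma_i=g(c^i+D\one)$. Then $\gamma_{i-1}$ divides $\gamma_i$, which divides $g$. Let $I(i)\ge g$ be the number of internal moves at $c^i$. Let $b(i)$ count the initial tokens on $c^1,\dots,c^i$, and put $Z(i)=I(i)-b(i)$ and $Z(0)=0$. For $i<w$, balance at $c^i$ reads
\[
Z(i-1)+M(i)\ge Z(i).
\]
Here $M(i)$ counts deliveries from outside $P$, minus external firings and consumption by jobs at $c^i$.

Such a delivery comes from a cell $c'\le c^i+D\one$. Either $c'$ is not deep, in which case $\gamma_i=1$, or the firing is external on an earlier wire. Hence $\gamma_i$ divides $M(i)$.

Replace $Z(i)$ by $Z'(i)=\gamma_i\lfloor Z(i)/\gamma_i\rfloor$. Rounding down to a finer grid loses no more than rounding down to a coarser one, so
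\[
Z'(i-1)+M(i)\ge\gamma_i\Big\lfloor\frac{Z(i-1)+M(i)}{\gamma_i}\Big\rfloor\ge Z'(i).
\]
Each $I(i)$ falls by less than $g$. It therefore stays nonnegative, and the surplus at $c^w$ preserves balance there.

Later steps do not change the firings on $P$. The congruence holds with $b_a(c^i)=b(i)$ for internal moves and $b_a(c)=0$ otherwise. Finally, a count at $c$ gains at most $2|\mathcal A|g(c)$ from earlier wires and $(|\mathcal A|+1)g(c)$ from its own. So the plan is regular.
\end{IEEEproof}

\subsubsection{Counting the states}

\begin{lm}\label{lm:count}
Let $1\le Q\le q^{O(1)}$, let $H=O(qk)$ be a nonnegative multiple of $q$, and let $p\in\{1,q\}$. Let $C$ be a set of cells that differ by multiples of $p\one$ and satisfy $0\le\max_jd(z_j,c)<L+q$. Then
\[
\prod_{c\in C}\Big(1+\frac{Q\,\Psi(c)}{g(c+H\one)}\Big)\le n^{O(qk/p)}.
\]
\end{lm}

\begin{IEEEproof}
Write $\Psi^+=\max(1,\Psi)$. By (\ref{eq:grain}), each factor is at most
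\[
5Q\,\frac{\Psi^+(c)}{\Psi^+(c+(H+E)\one)}.
\]
Since $|C|\le(L+q)/p$, the factors $5Q$ contribute $n^{O(qk/p)}$. Each ratio is at least $1$, so we may extend their product to all cells $c^0+ip\one$ with $i\ge0$, where $c^0$ is the lowest cell of $C$. It then telescopes to $(H+E)/p$ values of $\Psi^+$. Each is at most $n\mu^{L+q}=n^{O(1)}$.
\end{IEEEproof}

In the plan of Lemma~\ref{lm:round}, $S_\rho(c)$ is at most $q^{O(1)}\Psi(c)$ and has a known residue modulo $g(c+2D\one)$. By Lemma~\ref{lm:count} with $p=1$, its restriction to one diagonal has $n^{O(qk)}$ possible values. In $\mathcal P_2$ it is supported on $2D$ diagonals. In $\mathcal P_1$ it is supported on two, since only unit moves cross. So we can list $n^{O(q^2k^2)}$ or $n^{O(qk)}$ candidates for $S_\rho$, respectively.

In $\mathcal P_2$ all jobs use offset $0$, so $J_\rho$ is known. For $\mathcal P_1$ we need an exchange argument.

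\begin{lm}\label{lm:exchange}
In $\mathcal P_1$, the jobs can be permuted among the consumed tokens so that the stretch is at most $\lambda^\kappa$ and each $J_\rho$ belongs to a computable list of size $n^{O(qk^3)}$.
\end{lm}

\begin{IEEEproof}
Partition the cells into blocks $b+\{0,\dots,q-1\}^2$ with $b\in q\mathbb Z^2$, and consider a block that contains jobs. Each of its cells holds at most $W(c)+g(c)$ jobs, so the block holds at most $2q^2\Psi(b)$. By Lemma~\ref{lm:bundle} and (\ref{eq:grain}), they form \emph{packets} of $g(b+q\one)$ identical jobs that consume tokens at a common cell.

These cells lie on diagonals within $D+q$ of $b_1-b_2$. Bisect this interval of diagonals recursively, obtaining a binary tree of depth at most $\kappa$. We process its nodes from the root down.

Put $\sigma_r(v)=v_1+\lambda^rv_2$. For $z$ on diagonal $r$, we have $\|v\|_z=\lambda^{-z_1}\sigma_r(v)$. Consider a node that divides its interval into a lower part $r\le\rho$ and an upper part $r>\rho$. Classify its packets by $\lfloor\log_\lambda\sigma_\rho(v)\rfloor$. There are at most $q+1$ classes.

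Sort each class by increasing $v_2/v_1$, breaking ties by a fixed order on cells. Swap packets in disjoint pairs so that the upper part receives an initial segment of the class. In each swap, a job $v$ in the upper part trades places with a job $v'$ in the lower part, where $v'_2/v'_1\le v_2/v_1$. The ratio $\sigma_r(v')/\sigma_r(v)$ is non-increasing in $r$, and at $r=\rho$ it lies between $1/\lambda$ and $\lambda$. Hence the load on each of the two tokens grows by a factor of at most $\lambda$. A token is affected at most once per tree level, so the final stretch is at most $\lambda^\kappa$.

Swaps at a node do not change the division at its ancestors. Given the jobs of a node, those of its children are determined by one packet count per class. The block's share of any $J_\rho$ is therefore determined by $\kappa(q+1)$ counts along one path of the tree. Each count has at most $1+2q^2\Psi(b)/g(b+q\one)$ possible values.

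A block's share of $J_\rho$ is known unless $|b_1-b_2-\rho|\le D+q$. This leaves $O(k)$ diagonals of blocks. Apply Lemma~\ref{lm:count} with $p=q$ to each of them and to each of the $\kappa(q+1)$ counts. The number of candidates is $(n^{O(k)})^{O(qk^2)}$.
\end{IEEEproof}

\subsubsection{The sweep}

By adding moves $(\one)$, we may assume that a job $v$ served on diagonal $\rho$ uses the lowest cell $z\in\Omega$ of that diagonal with $\|v\|_z\le\lambda^\kappa$. This changes no state.

Call states at $\rho-1$ and $\rho$ \emph{compatible} if $J_{\rho-1}\subseteq J_\rho$ and some firings on diagonal $\rho$ do the following:
\begin{itemize}
\item deliver $S_\rho(c)-S_{\rho-1}(c)$ tokens to each $c\in\Omega$ on a larger diagonal;
\item deliver $S_{\rho-1}(c)-S_\rho(c)$ tokens to each $c\in\Omega$ on a smaller diagonal;
\item balance each cell $c$ of diagonal $\rho$, when it receives $S_{\rho-1}(c)+S_\rho(c)$ tokens from other diagonals and the jobs $J_\rho\setminus J_{\rho-1}$ are served.
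\end{itemize}
Plans correspond to sequences of compatible states from $(0,\emptyset)$ to $(0,\text{all jobs})$.

There are $n^{O(1)}$ initial tokens. Each has at most $\lambda^L=n^{O(1)}$ descendants in one cell of $\Omega$, since no rule increases total capacity. So all counts are polynomially bounded.

To test compatibility, scan the diagonal downwards and guess the count of one rule at a time. At cell $z$, remember the deliveries made so far to the cells between $z-D\one$ and $z$. Check a cell's condition once no later firing can affect it. This needs $O(D^2)$ counters in $\mathcal P_2$. It needs $O(D)$ in $\mathcal P_1$, where only three diagonals are involved. The test thus takes time $n^{O(D^s)}$.

The total time is $n^{O(qk^3)}$ for $\mathcal P_1$ and $n^{O(q^2k^2)}$ for $\mathcal P_2$. All comparisons take place in $\mathbb Q(2^{1/q})$ and can be made exactly in polynomial time. If the input is feasible, Lemmas~\ref{lm:initial}--\ref{lm:exchange} show that a plan is found. Lemma~\ref{lm:sound} converts any plan found into a schedule.

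Finally, take $q=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ large enough that the test loses a factor of at most $1+\varepsilon/3$. Run it for geometrically spaced deadlines of ratio $1+\varepsilon/3$ between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$, and keep the best schedule. This proves Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem~\ref{thm:lower}}

In \textsc{Unary Bin Packing}, item sizes and a capacity $U$ are given in unary, and we ask whether the items fit into $\beta$ bins. Jansen et al. \cite{jkms} proved that this is $\mathrm W[1]$-hard with parameter $\beta$. They also proved that, under ETH, it cannot be solved on instances $I$ in time $f(\beta)|I|^{o(\beta/\log\beta)}$.

By adding unit items, we may assume that the sizes sum to $\beta U$. We construct in polynomial time an instance of $\mathcal P_s$ on which a $(1+\varepsilon)$-approximation decides $I$, where
\begin{equation}\label{eq:gap}
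1/\varepsilon=\beta^{1/s+o(1)}.
\end{equation}
Both claims follow, since then $(1/\varepsilon)^{s-\delta}=o(\beta/\log\beta)$.

\subsubsection{Colors}

Let $\Lambda=8^{40}$. Following Behrend \cite{behrend}, consider the numbers with $r$ digits in base $\Lambda2^r$ whose digits are all below $2^r$. Let $F$ consist of those with the most frequent sum of squared digits. They are smaller than $V=(\Lambda2^r)^r$, and $|F|\ge2^{r^2}/(r4^r)$. For $u,u',u''\in F$ and every integer $2\le a\le\Lambda$,
\begin{equation}\label{eq:behrend}
u+(a-1)u'=au''\ \Longrightarrow\ u=u'=u''.
\end{equation}
Indeed, no carries occur, and a sphere contains no three collinear points.

Take the least $r$ with $|F|^s\ge\beta$. Then $V=\beta^{1/s+o(1)}$. Give each bin a distinct \emph{color} $v\in F^s$.

\subsubsection{A process that packs the items}

A \emph{mark} has a color, a value in $\mathbb Q^s$, and one of five roles: plus, minus, active, positive residue or negative residue.

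The process has stages $t=1,\dots,R$. Stage $t$ has a multiset $\Sigma_t$ of available marks and a list of gates. A gate prescribes the roles of its inputs and outputs, at most three in all. A \emph{run} chooses multisets $X_t\subseteq\Sigma_t$, with $X_0=\emptyset$ and $X_R=\Sigma_R$. It distributes $X_{t-1}$ as inputs and $X_t$ as outputs among the gates of stage $t$. At each gate, the input and output values must have equal sums.

Let $\Gamma=\operatorname{diag}(\Lambda,1/\Lambda)$ if $s=2$, and $\Gamma=1$ if $s=1$. We process the items in order, using one \emph{phase} per unit of size. In phase $\varphi=0,1,\dots$, all values below are multiplied by $\Gamma^\varphi$.

The first phase of an item starts with two stages, whose gates are
\begin{align*}
\text{active }v&\ \to\ \text{plus }v,\\
\emptyset&\ \to\ \text{active }v,\ \text{minus }{-v}.
\end{align*}
The first gate is omitted in phase $0$. Every other phase starts with the two stages
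\begin{align*}
\text{active }v&\ \to\ \text{active }2v,\ \text{minus }{-v},\\
\text{active }2v&\ \to\ \text{active }v,\ \text{plus }v.
\end{align*}

For $s=2$, each phase has two more stages, which change the scale. In the third, each mark of value $\pm v$ enters its own gate. The outputs are a mark of the same role with value $\pm\Gamma v$, and a residue of the same sign with value $\pm(I-\Gamma)v$. In the fourth, the residues vanish through gates that take one residue of each sign and have no output.

A final stage turns the active mark into a plus mark. In every stage, marks not mentioned pass through gates with one input and one output of the same role. For each output role of stage $t$ and each color, $\Sigma_t$ contains $U$ marks with the indicated value.

A gate checks only roles and sums. Nevertheless, all its marks have the same color. This is immediate for gates with two marks, and it follows from (\ref{eq:behrend}) for the others. For example, the scaling equation $v=\Gamma v'+(I-\Gamma)v''$ reads
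\[
v_1+(\Lambda-1)v''_1=\Lambda v'_1,\qquad
v'_2+(\Lambda-1)v''_2=\Lambda v_2 .
\]
Thus an item of size $a$ chooses one color and contributes $a$ plus marks and $a$ minus marks of that color. The condition $X_R=\Sigma_R$ says that each color receives total size $U$.

Conversely, a packing gives a run. It never needs more than $U$ marks of one role and color, and its residues cancel by color. So a run exists exactly when the items fit.

\subsubsection{From runs to assignments}

Create machine groups $G_i$ and job sets $K_i$ for $1\le i\le2R-1$, and let $K_0=G_{2R}=\emptyset$. For each mark of value $w$ in $\Sigma_t$, put a job of value $-w$ in $K_{2t-1}$. If $t<R$, also put a job of value $w$ in $K_{2t}$. Both inherit the mark's role. Each machine \emph{expects} certain roles:
\begin{itemize}
\item $G_{2t-1}$ has a machine for each gate of stage $t$. It expects the input roles from $K_{2t-2}$ and the output roles from $K_{2t-1}$.
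\item For $t<R$ and each role, $G_{2t}$ has one machine per mark of that role in $\Sigma_t\setminus X_t$. This number is fixed by the gates. The machine expects one job of that role from each of $K_{2t-1}$ and $K_{2t}$.
\end{itemize}
The expectations account for exactly the number of jobs of each role in each $K_i$. The values of all jobs sum to zero.

Call an assignment \emph{exact} if every machine receives what it expects and its values sum to zero. In an exact assignment, $G_{2t}$ removes matching marks from $K_{2t-1}$ and $K_{2t}$. The inputs of stage $t+1$ then equal the outputs of stage $t$. Hence an exact assignment exists if and only if a run does.

\subsubsection{Enforcing exactness}

Number the roles $0,\dots,4$. A job of role $r$ in $K_i$ gets an index $\iota$ and a \emph{base}:
\[
\begin{array}{lll}
s=1:&\iota=5(i\bmod2)+r,&\text{base }M8^\iota,\\
s=2:&\iota=5i+r,&\text{base }M(8^\iota,8^{-\iota}).
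\end{array}
\]
Its nominal size is its base plus its value. The nominal capacity of a machine is the sum of the bases it expects.

For $s=1$, values are integers of magnitude $O(V)$. For $s=2$, the jobs of phase $\varphi$ have $\iota=40\varphi+O(1)$. The two coordinates of their values have magnitudes $O(V\Lambda^{\varphi})$ and $O(V\Lambda^{-\varphi})$, and are integer multiples of $\Lambda^{\varphi-1}$ and $\Lambda^{-\varphi-1}$.

We can therefore choose $M=\Theta(V)$ so that each value is, in absolute value, at most $8^{-12}$ times its base in each coordinate. We can then choose $\varepsilon=\Theta(1/V)$, at most $8^{-12}$, with the following property. Any positive coordinate of a sum of values expected by a machine exceeds $\varepsilon$ times its nominal capacity in that coordinate. This choice satisfies (\ref{eq:gap}).

\begin{lm}\label{lm:exact}
Suppose that no nominal capacity is exceeded by a factor of more than $1+\varepsilon$ in any coordinate. For $s=1$, suppose also that every job of $K_i$ is in $G_i$ or $G_{i+1}$. Then the assignment is exact.
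\end{lm}

\begin{IEEEproof}
A machine expects at most three jobs, with indices differing by at most $9$. For $s=2$, a job with an index above all of these is too large in the first coordinate. One with an index below all of them is too large in the second. So in both cases, all indices received or expected by a machine differ by at most $9$.

We show by downward induction on $\iota$ that each machine has the expected number of jobs of index $\iota$. Suppose this holds for larger indices and some machine has too many. In the first coordinate, one extra job adds base $M8^\iota$. The expected jobs of smaller index free at most $\frac38M8^\iota$. The values of the at most four jobs involved, together with the permitted excess, account for at most $7\cdot8^{-12}M8^{\iota+9}$. These two amounts total less than $M8^\iota$, a contradiction. Since no machine has too many and the totals agree, each has the expected number.

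Every machine therefore receives what it expects. By the choice of $\varepsilon$, its values sum to at most zero in each coordinate. These sums add up to zero over all machines, so each is zero.
\end{IEEEproof}

For $s=2$, use the nominal sizes and capacities as the instance. An exact assignment has makespan $1$. By Lemma~\ref{lm:exact}, any schedule of makespan at most $1+\varepsilon$ is exact.

For $s=1$, let $H$ be four times the largest nominal capacity. A machine in $G_{i'}$ of nominal capacity $C$ gets capacity $C(H^{i'},H^{-i'})$. A job in $K_i$ of nominal size $p\ge1$ becomes $p(H^i,H^{-i-1})$. Its load on that machine is
\[
\frac pC\big(H^{i-i'}+H^{i'-i-1}\big).
\]
This equals $(1+1/H)p/C$ if $i'\in\{i,i+1\}$, and is at least $4$ otherwise. An exact assignment has makespan $1+1/H$. By Lemma~\ref{lm:exact}, any schedule of makespan at most $(1+\varepsilon)(1+1/H)$ is exact.

In both cases there are $O((\beta U)^2)$ jobs and machines, with numbers of polynomial bit length, and a $(1+\varepsilon)$-approximation decides the packing instance. This proves Theorem~\ref{thm:lower}.

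\end{document}
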